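\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\begin{frontmatter}

\title{How far failures can lengthen the longest success run with a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the length $L_n$ of the longest Type II success run of order $k$ in $n$ Bernoulli trials, when successive runs must be separated by a gap of $g$ trials.
Dilworth and Mane gave an example in which replacing a success by a failure increases $L_n$.
We determine the size of this effect in a random sequence, with matching lower and upper bounds.
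The order $k$ and the success parameter $p\in(0,1)$ are fixed, and the bounds are uniform in $n$ and $g$.
Let $M=\min(g,n/g)$ and $1\le T\le \ln M$.
The largest increase obtainable by replacing at most $T$ successes by failures is $T\log_{1/p}((\ln M)/T)$, with mean absolute error $O(T)$.
In particular, if $g=\lfloor n^a\rfloor$ with $0<a<1$ fixed, one new failure gains $\log_{1/p}\ln n+O(1)$ on average, which is within a constant of the best gain from any change of one trial.
For $g\ge2$ and $n/g$ sufficiently large, the expected number of successes whose individual replacement increases $L_n$ has order $\min(g,\sqrt{n/g})$.
Its maximum over $g$ has order $n^{1/3}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
In the Type II counting scheme of order $k$, a success run is a maximal string of $k$ or more successes in $n$ independent Bernoulli trials, each with success probability $p=1-q$.
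See Balakrishnan and Koutras \cite{BK} for the general theory and Muselli \cite{Muselli} for exact distributions.
Dilworth and Mane \cite{DM} studied a version with a delay, in which each run is followed by a gap of $g\ge1$ trials.
They found the distribution of the length $L_n$ of the longest run, and proved that $\E[L_n]/\log_{1/p}n\to1$ for fixed $k$, $g$ and $p$ (\cite{DM}, Proposition 7.3).

They also discovered that $L_n$ is not a monotone function of the outcomes (\cite{DM}, Example 4.2).
For $k=2$ and $g=3$, the sequence $SSFSSSFSFSS$ has $L_{11}=2$, but replacing its second trial by $F$ gives $L_{11}=3$.
We ask how far this example can be pushed, and whether it describes typical sequences or only exceptional ones.

The definitions are as follows.
A counter reads the trials from left to right until it has seen $k$ consecutive successes.
These begin a success run, which lasts until the next failure or the end of the sequence.
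That failure is the first trial of the gap.
The counter ignores the following $g-1$ trials and then starts afresh.
We put $L_n=0$ if there is no run.
To \emph{spoil} a success is to replace it by a failure.
Let $L_{n,T}$ be the largest value of $L_n$ obtainable by spoiling at most $T$ successes, chosen with knowledge of the whole sequence.
Let $\widehat L_{n,T}$ be the largest value obtainable by changing at most $T$ outcomes in either direction.
A success is \emph{paradoxical} if spoiling it alone strictly increases $L_n$, and $D_n$ denotes the number of paradoxical successes.
The worst case is elementary.

\begin{proposition}\label{prop:worst}
For every sequence and every $T$, we have $L_{n,T}\le L_n+g-1$.
Equality holds with $T=1$ for the sequence $S^kFS^{k+g-1}$.
\end{proposition}
\begin{proof}
A run of length $\ell$ in a spoiled sequence is a string of successes in the original sequence.
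In particular $L_n\ge k$, which settles the case $\ell<k+g-1$.
Since a gap starts with a failure, only the first $g-1$ trials of the string can lie in a gap of the original sequence.
If $\ell\ge k+g-1$, the others lie in one run, so $L_n\ge\ell-g+1$.
The stated sequence has $L_n=k$, and spoiling its first trial produces a run of length $k+g-1$.
\end{proof}

Our main results concern random sequences.
Fix $k\ge1$ and $p\in(0,1)$, and for $n\ge g$ put
\begin{equation}
m=n/g\,,\qquad M=\min(g,m)\,,\qquad \rho=\min(g,\sqrt m)\,.
\end{equation}
The letters $c$ and $C$ denote positive constants which depend only on $k$ and $p$ and may change from line to line.
Theorem \ref{thm:main} states that
\begin{equation}\label{eq:intro1}
\E\,\Bigl|\,L_{n,T}-L_n-T\log_{1/p}\frac{\ln M}{T}\,\Bigr|\le CT \qquad (1\le T\le\ln M)\,.
\end{equation}
Thus, whenever $g$ and $n/g$ both tend to infinity, the gain from spoiling a single well chosen success tends to infinity in probability.
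Theorem \ref{thm:D} states that
\begin{equation}\label{eq:intro2}
c\rho\le\E[D_n]\le C\rho \qquad (g\ge2,\ n\ge Cg)\,.
\end{equation}
The maximum of $\E[D_n]$ over $g$ has order $n^{1/3}$.

The closest classical counterpart of eq.~\eqref{eq:intro1} concerns changes in the opposite direction.
With no gap, the longest string containing at most $T$ failures has length $\log_{1/p}n+T\log_{1/p}\ln n$ for fixed $T$, up to an error bounded in probability.
This line of work begins with Erd\H{o}s and R\'ev\'esz \cite{ER}; see Gordon, Schilling and Waterman \cite{GSW} and, for rates of convergence, Fazekas, Fazekas and Suja \cite{FFS}.
There the gain comes from joining strings of successes.
Spoiling joins nothing, and acts by moving the later gaps.
Nevertheless, if $g=\lfloor n^a\rfloor$ with $0<a<1$ fixed and $1\le T\le\ln M$, it is on average as effective as arbitrary changes, up to $O(T)$ (Corollary \ref{cor:power}).
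We know of no earlier quantitative result on the example of Dilworth and Mane.

Three known ideas underlie the proofs.
Counters which read the same sequence eventually fall into step, as in the Kruskal count \cite{LRV}.
Expected waiting times for patterns give rise to martingales, as in the work of Li \cite{Li}.
Finally, the factor $\ln M$ is analogous to the logarithmic growth of the number of coalescing particles on a line fed by a point source; see Cheng, Redner and Leyvraz \cite{CRL} and Krapivsky \cite{Krapivsky}.
We prove the estimates that we need directly.

The remaining sections are arranged as follows.
Sec.~\ref{sec:phase} encodes the state of the counter by a real number, its phase.
Sec.~\ref{sec:run1} estimates $L_n$ uniformly in $g$.
Secs.~\ref{sec:run2} and \ref{sec:run3} prove the upper and lower bounds in eq.~\eqref{eq:intro1}, respectively.
Sec.~\ref{sec:D} proves eq.~\eqref{eq:intro2}, and Sec.~\ref{sec:conc} contains closing remarks.

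\section{Phase of the counter}\label{sec:phase}
\subsection{Definitions}
From now on $\log$ means $\log_{1/p}$.
We extend the trials to an infinite sequence $\omega_1,\omega_2,\dots$.
`Time $t$' is the instant after trial $t$, and $\F_t$ is generated by the first $t$ trials.
Put $a_0=0$ and
\begin{equation}
a_i=p^{-1}+\dots+p^{-i}\,,\qquad \mu=a_k+\frac1q=\frac1{qp^k}\,,\qquad \Lambda=\mu+g-1\,.
\end{equation}
Here $a_i$ is the mean waiting time for the word $S^i$, and $\mu$ is the mean waiting time for $S^kF$.
Note that $g<\Lambda\le\mu g$.
The set of \emph{phases} is
\begin{equation}
\Theta=\bigl(\{a_0,\dots,a_k\}\cup\{\mu+i:\ i=0,\dots,g-2\}\bigr)+\Lambda\mathbb Z\,.
\end{equation}
The distance between consecutive phases is at least $1$ and at most $\mu$.
We write $x\equiv y$ for congruence modulo $\Lambda$, and `class' means congruence class.
A phase is \emph{active} if it is congruent to some $a_i$, and \emph{inactive} otherwise.
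Define maps $f_S,f_F:\Theta\to\Theta$, commuting with translation by $\Lambda$, by
\begin{equation}\label{eq:maps}
\begin{aligned}
f_S(a_i)&=a_{i+1}\,, & f_F(a_i)&=0 &&(0\le i<k)\,,\\
f_S(a_k)&=a_k\,, & f_F(a_k)&=\mu\,,\\
f_S(x)&=x+1\,, & f_F(x)&=x+1 &&(x \text{ inactive})\,.
\end{aligned}
\end{equation}
Let $\theta_0(x)=x$ and $\theta_{t+1}(x)=f_{\omega_{t+1}}(\theta_t(x))$, and write $\theta_t=\theta_t(0)$.
The class of $\theta_t$ is the state of the counter.
The class $a_i$ records $i$ consecutive successes (at least $k$ if $i=k$), and the inactive classes count off the ignored trials.
In particular, a success run beginning at trial $t+1$ requires $\theta_t\equiv0$.

Both maps in eq.~\eqref{eq:maps} are nondecreasing.
Also, $\theta_t(x)$ is active at least once in any $g$ consecutive times.
We use these two facts repeatedly.
The lemmas below hold for all starting phases, so they also apply conditionally after any finite stopping time.

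\begin{lemma}\label{lem:mart}
For $x\le y$, the difference $Y_t=\theta_t(y)-\theta_t(x)$ is a nonnegative martingale, with increments at most $\mu$ in absolute value.
The conditional variance of $Y_{t+1}$ given $\F_t$ is zero if $\theta_t(x)$ and $\theta_t(y)$ are congruent or both inactive.
Otherwise it lies in $[pq,\mu^2]$.
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:maps} gives $pf_S(x)+qf_F(x)=x+1$ for every $x$.
Together with monotonicity, this shows that $Y$ is a nonnegative martingale.
Put $\delta=f_S-f_F$ and $d=\delta(\theta_t(y))-\delta(\theta_t(x))$.
The increment is $qd$ after a success and $-pd$ after a failure, so its variance is $pqd^2$.
The function $\delta$ takes the values $a_1,\dots,a_k,-1/q$ on the $k+1$ active classes, and vanishes on the others.
Any two of these $k+2$ values differ by at least $1$ and at most $\mu$.
\end{proof}

\subsection{Changed outcomes}
Let $R^u_t(x)$ be the set of phases reachable at time $t$ from $x$ by changing at most $u$ of the first $t$ outcomes.
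Denote its largest and smallest elements by $U^u_t$ and $V^u_t$.

\begin{lemma}\label{lem:active}
The expected number of times $t\in[0,g)$ at which $[V^u_t,U^u_t]$ contains an active phase is at most $(u+1)\mu$.
\end{lemma}
\begin{proof}
By translation, assume $1-g\le x\le a_k$, and put $t_0=\max(-x,0)$.
Before time $t_0$ there is only one reachable phase, and it is inactive.
From time $t_0$ on, all reachable phases are nonnegative.
None attains $\Lambda$ before time $g$, since it must first move to $\mu$ and then take $g-1$ further steps.
Once $u+1$ disjoint copies of $S^kF$ have appeared after time $t_0$, every changed sequence contains an intact copy.
From then on all reachable phases are at least $\mu$.
The mean waiting time for these copies is $(u+1)\mu$.
\end{proof}

In particular, $\theta_t(x)$ is active on average at most $\mu$ times in any $g$ consecutive times, and at most $\mu\lceil m\rceil\le2\mu m$ times in any $n$ consecutive times.

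\begin{lemma}\label{lem:range}
For integers $s,u\ge1$ and $t\le sg$, we have $\E[(U^u_t-V^u_t)^2]\le Cu^3s$.
\end{lemma}
\begin{proof}
Write $f=f_{\omega_{t+1}}$ and $W_t=U^u_t-U^{u-1}_t$.
By monotonicity,
\[
U^u_{t+1}=\max\{f(U^u_t),\,f_S(U^{u-1}_t),\,f_F(U^{u-1}_t)\}\,,\qquad U^{u-1}_{t+1}\ge f(U^{u-1}_t)\,.
\]
Hence $0\le W_{t+1}\le\max\{f(U^u_t)-f(U^{u-1}_t),\,|\delta(U^{u-1}_t)|\}$, where again $\delta=f_S-f_F$.
Lemma \ref{lem:mart} now gives
\[
\E[W_{t+1}^2]\le\E[W_t^2]+2\mu^2P(U^u_t\text{ or }U^{u-1}_t\text{ is active})\,.
\]
For $t\ge b$, the phase $U^u_t$ is at least the unchanged continuation of $U^u_b$.
It is at most the largest phase reachable from $U^u_b$ with at most $u$ further changes.
By Lemma \ref{lem:active}, it is therefore active on average at most $(u+1)\mu$ times in $[b,b+g)$.
The same bound holds for $U^{u-1}$.
Thus $\E[W_t^2]\le Cus$ for $t\le sg$.
The argument applies equally to $V^{u-1}_t-V^u_t$.
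Since $U^0_t=V^0_t$, the triangle inequality in $L^2$ completes the proof.
\end{proof}

The order $\sqrt s$ of this displacement can already be attained by spoiling one success.

\begin{lemma}\label{lem:one}
There are positive constants $\alpha\le\beta$, $\eta$ and $r_0$, depending only on $k$ and $p$, with the following property.
Let $Z_t$ be the largest phase reachable at time $t$ from $x$ by spoiling at most one success.
If $r$ is an integer with $r_0\le r\le g$, and $t_1=r^2g$, then
\[
P\bigl(\alpha r\le Z_{t_1}-\theta_{t_1}(x)\le\beta r\bigr)\ge\eta\,.
\]
\end{lemma}
\begin{proof}
Put $W_t=Z_t-\theta_t(x)$.
We have $Z_{t+1}=\max\{f_{\omega_{t+1}}(Z_t),f_F(\theta_t(x))\}$.
By Lemma \ref{lem:mart}, $W$ is a nonnegative submartingale and $W_{t+1}\le W_t+\mu$.
Moreover
\begin{equation}\label{eq:drift}
\E[W_{t+1}^2\mid\F_t]\ge W_t^2+pq\qquad\text{if }\theta_t(x)\equiv a_k\text{ and }W_t<\Lambda\,.
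\end{equation}
For $W_t>0$ this follows from Lemma \ref{lem:mart}.
For $W_t=0$, a success at trial $t+1$ gives $W_{t+1}=1/q\ge1$.

In each stretch of $(k+1)g$ times, $\theta_t(x)$ visits the class $a_k$ with conditional probability at least $p^k$: it suffices that the first active time be followed by $k$ successes.
The number of visits before time $t_1$ therefore dominates a binomial variable with parameters $\lfloor r^2/(k+1)\rfloor$ and $p^k$.
For $r_0$ large, it is at least $cr^2$ with probability at least $3/4$.

Let $0<\gamma\le1$, and let $\sigma$ be the smaller of $t_1$ and the first time at which $W_t\ge\gamma r$.
Since $\gamma r<\Lambda$, eq.~\eqref{eq:drift} yields
\[
(\gamma r+\mu)^2\ge\E[W_\sigma^2]\ge cr^2\bigl(P(\sigma=t_1)-\tfrac14\bigr)\,.
\]
Taking $\gamma$ small and $r_0$ large, we obtain $P(\sigma=t_1)\le1/2$.
Hence $\E[W_{t_1}]\ge\E[W_\sigma]\ge\gamma r/2$.
On the other hand, $\E[W_{t_1}^2]\le Cr^2$ by Lemma \ref{lem:range}.
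The Paley--Zygmund inequality gives $P(W_{t_1}\ge\gamma r/4)\ge2\eta$ for a constant $\eta>0$.
Take $\alpha=\gamma/4$, and take $\beta$ so large that $P(W_{t_1}>\beta r)\le\eta$.
\end{proof}

\subsection{Merging}
Two phases reading the same trials \emph{merge} when they become congruent.
They remain congruent afterwards.

\begin{lemma}\label{lem:merge}
Let $x<y\le x+\Lambda$, and let $\tau$ be the time at which $\theta_t(x)$ and $\theta_t(y)$ merge.
Let $K_t$ be the number of times in $[0,\min(t,\tau))$ at which at least one of them is active.
For every integer $s\ge1$,
\begin{equation}\label{eq:merge}
P(\tau>sg)\le\frac{C(y-x)}{\sqrt s}\,,\qquad \E[K_{sg}]\le C(y-x)\min(g,\sqrt s)\,.
\end{equation}
\end{lemma}
\begin{proof}
By monotonicity, the martingale $Y$ of Lemma \ref{lem:mart} stays in $[0,\Lambda]$.
For every bounded stopping time $\sigma$, we have $\E[Y_\sigma]=y-x$ and $pq\,\E[K_\sigma]\le\E[Y_\sigma^2]$.

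For the first bound we may assume $y-x<\sqrt s$.
Let $\sigma$ be the least of $\tau$, $sg$ and the first time at which $Y_t\ge\sqrt s$.
Then
\[
P(Y_\sigma\ge\sqrt s)\le(y-x)/\sqrt s\,,\qquad pq\,\E[K_\sigma]\le(\sqrt s+\mu)(y-x)\,.
\]
If $\tau>sg$ and $Y_\sigma<\sqrt s$, then $\sigma=sg$ and $K_\sigma\ge s$.
Markov's inequality gives the first bound.

Next, $pq\,\E[K_{sg}]\le\E[Y_{sg}^2]\le\Lambda(y-x)$.
Also, by Lemma \ref{lem:active}, the first bound and $y-x\ge1$,
\[
\E[K_{sg}]\le2\mu\sum_{h=0}^{s-1}P(\tau>hg)\le C(y-x)\sqrt s\,.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:classes}
For any phases $x\le y$, the expected number of classes represented in $\{\theta_{sg}(z):z\in\Theta\cap[x,y]\}$ is at most $1+C(y-x)/\sqrt s$.
\end{corollary}
\begin{proof}
Sum the first bound in eq.~\eqref{eq:merge} over the pairs of consecutive phases in $[x,y]$.
\end{proof}

\section{Longest success run I: no changes}\label{sec:run1}
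For $0\le j<n$, let $\lambda_j$ be the number of consecutive successes starting at trial $j+1$, counted within the first $n$ trials.
For $A\subseteq\{0,\dots,n-1\}$, put $\lambda(A)=\max_{j\in A}\lambda_j$, with $\lambda(\emptyset)=0$.

\begin{lemma}\label{lem:adapted}
Let $A$ be a random set such that $\{j\in A\}\in\F_j$ for every $j$.
For every integer $\ell\ge1$ and every $N\ge0$,
\begin{equation}\label{eq:adapted}
P(\lambda(A)\ge\ell)\le p^\ell\,\E|A|\,,\qquad P(\lambda(A)<\ell,\ |A|\ge N)\le\exp(1-qNp^\ell)\,.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality is a union bound.
For the second, we may take $N$ to be an integer.
Let $A'=A\cup\{n,n+1,\dots\}$ and $\sigma_1=\min A'$.
Given $\sigma_h$, let trial $\sigma_h+G_h$ be the first failure after trial $\sigma_h$, and let $\sigma_{h+1}$ be the least element of $A'$ which is at least $\sigma_h+G_h$.
The $\sigma_h$ are stopping times, so the $G_h$ are independent geometric variables with parameter $q$.

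Let $H$ be the first index with $G_H>\ell$.
If $\lambda(A)<\ell$, then $\sigma_H>n-\ell$, and hence
\[
|A|<W:=G_1+\dots+G_{H-1}+\ell\,.
\]
The variable $W$ is distributed as the waiting time for $S^\ell$.
We finish with a standard estimate (cf.~\cite{KLY}).
For $N>\ell$, the function $w(N)=P(W>N)$ satisfies
\[
w(N)=w(N-1)-qp^\ell w(N-\ell-1)\le(1-qp^\ell)\,w(N-1)\,.
\]
Thus $w(N)\le\exp(-qp^\ell(N-\ell))$ for all $N\ge0$, and $q\ell p^\ell\le1$.
\end{proof}

Let $A^u$ be the set of times $j<n$ at which $R^u_j(0)$ contains an active phase.
Then $A^0$ is the set of active times of $\theta$.
A string of at least $k$ successes which follows an active time lies in a success run, and every success run follows an active time.
Hence
\begin{equation}\label{eq:link}
L_n=\lambda(A^0)\ \text{ if }\lambda(A^0)\ge k\,,\qquad L_n=0\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{thm:zero}
For all $n\ge g\ge1$, we have $\E|L_n-\log m|\le C$.
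\end{theorem}
\begin{proof}
We know that $|A^0|\ge\lfloor m\rfloor\ge m/2$ and $\E|A^0|\le2\mu m$.
For $\ell\ge k$, eqs.~\eqref{eq:adapted} and \eqref{eq:link} give
\[
P(L_n\ge\ell)\le2\mu mp^\ell\,,\qquad P(L_n<\ell)\le\exp(1-qmp^\ell/2)\,.
\]
Sum the first bound over $\ell>\log m$ and the second over $\ell\le\log m$.
The values $\ell<k$ contribute at most $k$.
\end{proof}

\begin{remark}
Theorem \ref{thm:zero} gives Proposition 7.3 of \cite{DM} a bounded error term and allows $g$ to grow with $n$.
\end{remark}

\section{Longest success run II: upper bounds}\label{sec:run2}
By Lemma \ref{lem:adapted}, we need to count the times at which a changed sequence can make the counter active.
Changes made about $sg$ trials ago spread the phase over a distance of order $\sqrt s$.
In the next $sg$ trials, phases within that distance merge into a bounded number of classes on average.
So each dyadic value of $s$ contributes only a bounded factor.

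\begin{proposition}\label{prop:upper}
Let $J=\lceil2\log_2M\rceil$. For every $u\ge0$,
\begin{equation}\label{eq:Au}
\E|A^u|\le C^{u+1}m\binom{J+1+u}{u}\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $N_t$ be the number of classes in $R^u_t(0)$.
Applying Lemma \ref{lem:active} to each class gives $\E|A^u\cap[t,t+g)|\le(u+1)\mu\,\E[N_t]$.
Since $N_0=1$, it suffices to prove that $\E[N_t]\le C^{u+1}\binom{J+1+u}{u}$ for $1\le t\le n$.

Let $J'$ be the least $j\ge0$ such that $2^jg\ge t$ or $2^j\ge g^2$.
Then $J'\le J$, because $2^J\ge M^2\ge\min(g^2,m)$.
Consider the windows of trials
\[
I_0=(t-g,t]\,,\qquad I_j=(t-2^jg,\,t-2^{j-1}g]\quad(1\le j\le J')\,.
\]
Only the earliest window $I_{J'}$ can extend to the left of trial $1$, and in that case we truncate it.
At the start of $I_{J'}$, the reachable phases are covered modulo $\Lambda$ by at most $\lceil\mu\rceil$ intervals of length $2^{J'/2}$.
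Indeed, either this is time $0$, or $\Lambda\le\mu g\le\mu2^{J'/2}$.

Fix nonnegative integers $u_0,\dots,u_{J'}$ with sum at most $u$, and allow at most $u_j$ changes in $I_j$.
Call $j$ \emph{marked} if $u_j>0$ or $j=J'$.
For marked $j$, let $Q_j$ be the least number of intervals of length $2^{j/2}$ which cover, modulo $\Lambda$, the phases so reachable at the start of $I_j$.
Condition on the trials before $I_j$, and consider one of these intervals.
Apply Lemmas \ref{lem:mart} and \ref{lem:range} to its least and greatest phases.
By monotonicity, the phases reachable from it at the end of $I_j$ lie in an interval whose length $\Delta$ has conditional mean at most $C(u_j+1)^2\,2^{j/2}$.
There are three possibilities.

\textbf{Case I.} $j=0$.
The new interval contains at most $1+\Delta$ phases.

\textbf{Case II.} $j\ge1$ and $j-1$ is marked.
The new interval is covered by at most $1+2^{-(j-1)/2}\Delta$ intervals of length $2^{(j-1)/2}$.

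\textbf{Case III.} $j\ge1$ and $j-1$ is not marked.
Then $I_{j-1}$ consists of $\max(1,2^{j-2})g$ unchanged trials.
By Corollary \ref{cor:classes}, the new interval leaves on average at most $1+C2^{-j/2}\Delta$ classes at the end of $I_{j-1}$.
The number of classes cannot increase during further unmarked windows.

Let $Q'$ be the value of $Q$ at the next marked window, or the number of classes at time $t$ if there is none.
In every case $\E[Q']\le C(u_j+1)^2\,\E[Q_j]$.
There are at most $u+1$ marked windows, and $(u_j+1)^2\le4^{u_j}$.
So the expected number of classes at time $t$ is at most $C^{u+1}$.
Finally, sum over the $\binom{J'+1+u}{u}$ choices of $u_0,\dots,u_{J'}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Write $x_+=\max(x,0)$. Then
\begin{align}
\E\Bigl(L_{n,T}-\log m-T\log\frac{\ln M}{T}\Bigr)_+&\le CT\qquad(1\le T\le\ln M)\,,\label{eq:up1}\\
\E\Bigl(\widehat L_{n,T}-\log m-T\log\frac{\ln m}{T}\Bigr)_+&\le CT\qquad(1\le T\le\ln m)\,.\label{eq:up2}
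\end{align}
\end{theorem}
\begin{proof}
A run of a spoiled sequence follows a time in $A^T$ and consists of successes of the original sequence.
Hence $L_{n,T}\le\lambda(A^T)$.
If $1\le T\le\ln M$, then $J+1+T\le C\ln M$.
Eqs.~\eqref{eq:adapted} and \eqref{eq:Au}, with $\binom NT\le(eN/T)^T$, give
\[
P(L_{n,T}\ge\ell)\le mp^\ell\Bigl(\frac{C\ln M}{T}\Bigr)^T.
\]
Summing the minimum of this bound and $1$ proves eq.~\eqref{eq:up1}.

Now allow arbitrary changes, and let $\ell\ge T$.
Suppose that a run of length at least $\ell$ begins at trial $j+1$, with $u$ changes among the first $j$ trials.
Then $j\in A^u$, and the next $\ell$ original trials contain at most $T-u$ failures.
Using $\binom{J+1+u}{u}\le\binom{J+1+T}{u}$ and Vandermonde's identity,
\[
P(\widehat L_{n,T}\ge\ell)\le\sum_{u=0}^T\E|A^u|\binom{\ell}{T-u}p^{\ell-T}\le C^Tmp^\ell\binom{J+1+T+\ell}{T}\,.
\]
Put $\ell_0=\lceil\log m+T\log((\ln m)/T)\rceil+T$.
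Then $J+1+T+\ell_0\le C\ln m$.
For $\ell=\ell_0+v$ with $v\ge0$, the last bound is at most
\[
C^Tp^v(1+v/\ln m)^T\le C^Tp^v(1+v/T)^T\le C^Tp^{v/2}\,,
\]
because $1+y\le Cp^{-y/2}$ for $y\ge0$.
Summing as before proves eq.~\eqref{eq:up2}.
\end{proof}

\section{Longest success run III: lower bound}\label{sec:run3}
We now construct many distinct phases.
We spoil successes at $T$ well separated time scales, in such a way that different choices of scales lead to different final phases.

\begin{proposition}\label{prop:lower}
There is an integer $B\ge2$, depending only on $k$ and $p$, with the following property.
Let $1\le T\le J$ be integers, put $r=B^J$ and $w=\sum_{j=1}^JB^{2j}$, and suppose $r^2\le g$.
Let $N$ be the number of classes reachable at time $wg$ from a given phase by spoiling at most $T$ successes.
Then
\begin{equation}
\E[\min(N,r)]\ge\Bigl(\frac\eta2\Bigr)^T\binom JT\,,
\end{equation}
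where $\eta$ is the constant of Lemma \ref{lem:one}.
\end{proposition}
\begin{proof}
Divide the first $wg$ trials into consecutive windows $I_J,I_{J-1},\dots,I_1$, where $I_j$ has $B^{2j}g$ trials.
For $\Gamma\subseteq\{1,\dots,J\}$, define a phase $X^\Gamma$ at the endpoints of the windows as follows.
If $j\notin\Gamma$, leave $I_j$ unchanged.
If $j\in\Gamma$, spoil at most one success in $I_j$ so as to maximize the phase at the end of $I_j$.
At each endpoint, $X^\Gamma$ is determined by the preceding trials.

Fix $\Gamma=\{j_1>\dots>j_T\}$.
Put $\Gamma_h=\{j_1,\dots,j_h\}$, with $\Gamma_0=\emptyset$, and
\[
r_h=B^{j_h}\,,\qquad Y^h=X^{\Gamma_h}-X^{\Gamma_{h-1}}\qquad(1\le h\le T)\,.
\]
At the start of $I_{j_h}$ we have $Y^h=0$.
After the end of $I_{j_h}$, both phases in $Y^h$ read unchanged trials.
By Lemmas \ref{lem:mart} and \ref{lem:active}, the change of $Y^h$ over any $sg$ later trials has conditional mean $0$ and conditional variance at most $2\mu^3s$.

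The $h^{th}$ \emph{epoch} runs from the start of $I_{j_h}$ to the start of $I_{j_{h+1}}$, or to time $wg$ if $h=T$.
Call it \emph{good} if the following conditions hold.
\begin{enumerate}
\item At the end of $I_{j_h}$, we have $\alpha r_h\le Y^h\le\beta r_h$.
\item The net change of $Y^h$ over the rest of the epoch has absolute value at most $\alpha r_h/4$.
\item For each $i<h$, the net change of $Y^i$ over the epoch has absolute value at most $2^{i-h}\alpha r_i/4$.
\end{enumerate}
Condition on the trials before the epoch.
If $B\ge r_0$, the first condition has probability at least $\eta$ by Lemma \ref{lem:one}.
The epoch has at most $2r_h^2g$ trials, of which at most $2B^{-2}r_h^2g$ follow $I_{j_h}$.
Also $r_i\ge B^{h-i}r_h$ for $i<h$.
By Chebyshev's inequality, the probability that the second or third condition fails is at most
\[
\frac{64\mu^3}{\alpha^2}\Bigl(B^{-2}+\sum_{d\ge1}(4/B^2)^d\Bigr)\,.
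\]
Choose $B>\max(2,r_0,4\beta,8\beta/\alpha)$ so large that this is at most $\eta/2$.

Call $\Gamma$ good if all its epochs are good.
By successive conditioning, this has probability at least $(\eta/2)^T$.
If $\Gamma$ is good, then at time $wg$
\begin{equation}\label{eq:final}
\alpha r_h/2\le Y^h\le2\beta r_h\qquad(1\le h\le T)\,.
\end{equation}

Suppose that two different $T$-element sets $\Gamma$ and $\Gamma'$ are both good.
Let $j$ be the largest element of their symmetric difference, say $j\in\Gamma$, and let $\Gamma''$ consist of their common elements larger than $j$.
By eq.~\eqref{eq:final}, at time $wg$
\[
\alpha B^j/2\le X^\Gamma-X^{\Gamma''}\le4\beta B^j\,,\qquad 0\le X^{\Gamma'}-X^{\Gamma''}\le4\beta B^{j-1}\,.
\]
Therefore $0<X^\Gamma-X^{\Gamma'}\le4\beta r<r^2<\Lambda$.
Thus different good sets give different classes.
There are at most $2^J\le r$ good sets, so their number is at most $\min(N,r)$.
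Taking expectations completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $p\in(0,1)$.
For all $n\ge g\ge1$ and all integers $1\le T\le\ln M$, where $M=\min(g,n/g)$,
\begin{equation}
\E\,\Bigl|\,L_{n,T}-L_n-T\log_{1/p}\frac{\ln M}{T}\,\Bigr|\le CT\,.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:zero} and eq.~\eqref{eq:up1}, it remains to show that
\begin{equation}\label{eq:low}
\E\Bigl(\log m+T\log\frac{\ln M}{T}-L_{n,T}\Bigr)_+\le CT\,.
\end{equation}
Take $J=\lfloor\ln M/(8\ln B)\rfloor$.
If $T>J$, then $(\ln M)/T\le8\ln B$, and eq.~\eqref{eq:low} follows from $L_{n,T}\ge L_n$ and Theorem \ref{thm:zero}.
Assume then that $T\le J$, and define $r$ and $w$ as in Proposition \ref{prop:lower}.
We have $2\le r\le M^{1/8}$, $w\le2r^2$ and $J\ge c\ln M$.
Put
\begin{equation}\label{eq:z}
z=\max\Bigl\{1,\Bigl(\frac\eta2\Bigr)^T\binom JT\Bigr\}\,,\qquad\text{so that}\qquad\Bigl(\frac{c\ln M}{T}\Bigr)^T\le z\le r\,.
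\end{equation}

Let $A$ be the set of times $j<n$ at which an active phase is reachable by spoiling at most $T$ successes among the first $j$ trials.
If $\lambda(A)\ge\ell\ge k$, then $L_{n,T}\ge\ell$.
For $0\le i<\lfloor m\rfloor$, let $N_i$ be the number of classes reachable in this way at time $ig$.
Different inactive classes first become active at different times in $(ig,ig+g)$.
There are at most $k+1$ active classes, and $ig\in A$ if one of them is reachable.
Hence
\begin{equation}\label{eq:AN}
|A\cap[ig,ig+g)|\ge N_i/(k+1)\,.
\end{equation}

Put $\xi_i=\min(N_i,r)$ for $w\le i<\lfloor m\rfloor$.
Since $m\ge r^8$, there are at least $m/2$ such indices.
Proposition \ref{prop:lower}, started from $\theta_{(i-w)g}$, and the bound $\xi_i\ge1$ give
\[
\E[\xi_i\mid\F_{(i-w)g}]\ge z\,.
\]
The variables $\xi_i-\E[\xi_i\mid\F_{(i-w)g}]$ have mean zero and absolute value at most $r$.
Two of them are uncorrelated if their indices differ by $w$ or more.
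Their sum therefore has variance at most $2wmr^2\le4m^{3/2}$.
By Chebyshev's inequality and eq.~\eqref{eq:AN},
\[
P\Bigl(|A|<\frac{mz}{4(k+1)}\Bigr)\le P\Bigl(\sum_i\xi_i<\frac{mz}4\Bigr)\le\frac{64}{\sqrt m}\,.
\]
Lemma \ref{lem:adapted} now gives
\[
P(L_{n,T}<\ell)\le64m^{-1/2}+\exp(1-cmzp^\ell)\qquad(\ell\ge k)\,.
\]
Sum over $\ell\le\log(mz)$, noting that $\log(mz)\le2\log m$.
We obtain $\E(\log(mz)-L_{n,T})_+\le C$.
Together with eq.~\eqref{eq:z}, this proves eq.~\eqref{eq:low}.
\end{proof}

\begin{corollary}\label{cor:power}
Fix $0<a<1$, and let $g=\lfloor n^a\rfloor$ and $n\to\infty$.
The following statements hold, with implied constants depending on $k$, $p$ and $a$.
\begin{enumerate}
\item $\E|L_{n,1}-L_n-\log\ln n|=O(1)$.
\item $0\le\E[\widehat L_{n,T}-L_{n,T}]=O(T)$, uniformly for $1\le T\le\ln M$.
\item For $T=T(n)\ge1$, we have $\E[L_{n,T}]/\E[L_n]\to1$ if and only if $T=o(\ln n)$.
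\end{enumerate}
\end{corollary}
\begin{proof}
Here $\ln M$, $\ln m$ and $\E[L_n]$ all have order $\ln n$.
Theorem \ref{thm:main} gives the first statement and the `if' part of the third.
The second statement follows from eqs.~\eqref{eq:up2} and \eqref{eq:low}.
Suppose that $T/\ln n$ is bounded away from zero along a subsequence.
For sufficiently small fixed $\varepsilon>0$, we then have $T\ge T':=\lfloor\varepsilon\ln M\rfloor$ and
\[
\E[L_{n,T}-L_n]\ge\E[L_{n,T'}-L_n]\ge T'\bigl(\log(1/\varepsilon)-C\bigr)\ge T'\,.
\]
Since $T'$ has order $\ln n$, the ratio does not tend to $1$.
\end{proof}

\section{Number of paradoxical successes}\label{sec:D}
\begin{theorem}\label{thm:D}
Fix $k\ge1$ and $p\in(0,1)$.
There is a constant $m_0$, depending only on $k$ and $p$, such that for all $g\ge2$ and $n\ge m_0g$,
\begin{equation}
c\min\bigl(g,\sqrt{n/g}\bigr)\le\E[D_n]\le C\min\bigl(g,\sqrt{n/g}\bigr)\,.
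\end{equation}
\end{theorem}

The proof occupies the next two subsections.
We take $m_0\ge8$ and put $b=\lfloor n/4\rfloor$, so that $b\ge g$ and $b\ge n/8$.
Let $\omega^i$ be the sequence with trial $i$ set to $F$, let $\theta^i_t$ be its phase, and let $L^i_n$ be the length of its longest run in the first $n$ trials.
If $\theta_{i-1}$ is inactive, then $\theta^i$ and $\theta$ coincide.
In any case $|\theta^i_i-\theta_i|\le\mu\le\Lambda$, so Lemma \ref{lem:merge} applies from time $i$ whenever the two phases differ.

\subsection{Upper bound}
Call $(i,j)$ a \emph{split pair} if $i\le j<n$, the phase $\theta^i_j$ is active, and $\theta_j$ is inactive.
This event belongs to $\F_j$ and implies that the phases have not merged by time $j$.
Given $\F_i$, the expected number of split pairs with first entry $i$ is at most $C\rho$ by Lemma \ref{lem:merge}.
It is zero unless $\theta_{i-1}$ is active.
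Hence, for every $t$,
\begin{equation}\label{eq:pairs}
\E\bigl[\#\{\text{split pairs }(i,j):i>t\}\mid\F_t\bigr]\le Cm\rho\,.
\end{equation}

Suppose $L^i_n>L_n$, and let a longest run of $\omega^i$ begin at trial $j+1$.
Then $\lambda_j\ge L^i_n>\lambda(A^0)$ by eq.~\eqref{eq:link}.
So $j\notin A^0$, and $(i,j)$ is split.
Thus $D_n$ is at most the number of split pairs with $\lambda_j>\lambda(A^0)$.

For $v=1,\dots,4$, let $H_v$ be the greatest length of a string of successes which lies in the trials $(v-1)b+1,\dots,vb$ and immediately follows an active time of $\theta$.
Then $H_v\le\lambda(A^0)$, and $H_v$ is $\F_{vb}$-measurable.
Lemma \ref{lem:adapted} and the elementary bound $\sum_{\ell\ge1}p^\ell e^{-cmp^\ell}\le C/m$ give
\begin{equation}\label{eq:H}
P(H_v<\ell\mid\F_{(v-1)b})\le Ce^{-cmp^\ell}\,,\qquad\E[p^{H_v}\mid\F_{(v-1)b}]\le C/m\,.
\end{equation}
Every split pair falls under at least one of the following cases.

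\textbf{Case I.} $i>b$.
Here $P(\lambda_j>\lambda(A^0)\mid\F_j)\le p^{H_1}$.
By eq.~\eqref{eq:pairs} with $t=b$, these pairs contribute at most $Cm\rho\,\E[p^{H_1}]\le C\rho$ to the expectation.

\textbf{Case II.} $j<2b$.
For $\ell\le b$, the event $\{\lambda_j\ge\ell\}$ belongs to $\F_{3b}$.
Therefore
\[
P(\lambda_j>\lambda(A^0)\mid\F_j)\le p^b+\sum_{\ell=1}^bP(\lambda_j\ge\ell,\ H_4<\ell\mid\F_j)\le p^b+C\sum_{\ell\ge1}p^\ell e^{-cmp^\ell}\le\frac Cm\,.
\]
By eq.~\eqref{eq:pairs}, the contribution is at most $C\rho$.

\textbf{Case III.} $i\le b$ and $j\ge2b$.
Then $\theta^i_b\not\equiv\theta_b$.
Group the indices $i\le b$ according to $s=\lfloor(b-i)/g\rfloor$.
Each group contains on average at most $\mu$ indices with $\theta_{i-1}$ active.
By eq.~\eqref{eq:merge},
\[
\E\bigl[\#\{i\le b:\theta^i_b\not\equiv\theta_b\}\bigr]\le C\sum_{0\le s\le m}(s+1)^{-1/2}\le C\sqrt m\,.
\]
Fix such an $i$.
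Given $\F_{2b}$, the expected number of split pairs $(i,j)$ with $j\ge2b$ is at most $2\mu m$ by Lemma \ref{lem:active}, and at most $C\Lambda g$ by Lemma \ref{lem:merge}.
So it is at most $C\rho^2$.
Also $P(\lambda_j>\lambda(A^0)\mid\F_j)\le p^{H_2}$.
Conditioning successively on $\F_j$, $\F_{2b}$ and $\F_b$, and using eq.~\eqref{eq:H}, bounds the contribution by $C\rho^2m^{-1}\sqrt m\le C\rho$.

The three cases together give $\E[D_n]\le C\rho$.

\subsection{Lower bound}
Let $\varepsilon>0$ be a small constant, to be chosen in terms of $k$ and $p$.
In this subsection $c$ and $C$ do not depend on $\varepsilon$.
Let $\ell$ be the integer with $p\varepsilon<mp^\ell\le\varepsilon$.
If $m_0$ is large enough, then $k\le\ell<b$.

\textbf{Step 1: choice of the spoiled trial.}
Call $i<b$ \emph{eligible} if $\theta_{i-1}\equiv a_k$, if $\omega_i\omega_{i+1}=SF$, and if the first $i$ trials contain no success run of length $\ell$ or more.
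An active time $h$ followed by $S^{k+1}F$ gives an index $i=h+k+1$ with the first two properties.
For $m_0$ large, the expected number of such $i<b$ is at least $cm$.
If the third property fails, then $i$ is an active time, and some active time $h'\le i-\ell$ is followed by $S^\ell$.
The expected number of such pairs $(h',i)$ is at most $(2\mu m)^2p^\ell\le C\varepsilon m$.
Hence, for small $\varepsilon$,
\begin{equation}\label{eq:eligible}
\E[\#\{\text{eligible }i\}]\ge cm\,.
\end{equation}
Fix $i$, and condition on $\F_{i+1}$, on the event that $i$ is eligible.
Since $g\ge2$, we have $\theta_{i+1}\equiv\mu$ and $\theta^i_{i+1}=\theta_{i+1}+1$.
From time $i+1$ on, $Y_t=\theta^i_t-\theta_t$ is a martingale in $[0,\Lambda]$ started at $1$.

\textbf{Step 2: openings.}
An \emph{opening} is a time $j\in[i+1,3b]$ at which $\theta^i_j\equiv0$ and $\theta_j$ is inactive.
We show that the expected number of openings is at least $c\rho$.

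Put $s=\lfloor b/g\rfloor$ and $t_1=i+1+sg\le2b$.
Call a time $t$ a \emph{completion} if $\theta_t\equiv\mu$.
Let $K'$ be the number of completions in $[i+1,t_1]$ at which the two phases have not merged.
Then $K'\ge1$, because $i+1$ is such a completion.
At any such completion $t$, trial $t$ is a failure, so $\theta^i_t\equiv\mu+d$ for some $1\le d\le g-1$.
Thus $t+g-1-d$ is an opening, and it precedes the next completion.
So there are at least $K'$ openings.

By Lemma \ref{lem:merge} and $\E[Y_{t_1}]=1$,
\[
P(Y_{t_1}>0)=P(0<Y_{t_1}<\Lambda)+P(Y_{t_1}=\Lambda)\le\frac C{\sqrt s}+\frac1\Lambda\le\frac C\rho\,.
\]
The Cauchy--Schwarz inequality gives $\E[Y_{t_1}^2]\ge c\rho$.
Let $K$ be the number of times in $[i+1,t_1)$, before merging, at which at least one phase is active.
By Lemma \ref{lem:mart}, $\E[Y_{t_1}^2]\le1+\mu^2\E[K]$.

Every time counted by $K$ lies in a cycle from one completion to the next, whose initial completion is counted by $K'$.
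Such a cycle starts with $g-1$ inactive times of $\theta$, during which $\theta^i$ is active on average at most $\mu$ times.
The rest of the cycle has mean length $\mu$.
Both statements hold conditionally on the past at the start of the cycle.
Hence $\E[K]\le2\mu\,\E[K']$, and
\[
c\rho\le1+2\mu^3\,\E[K']\le(1+2\mu^3)\,\E[K']\,,
\]
as required.

\textbf{Step 3: clean openings.}
An opening $j$ is \emph{clean} if neither $\omega$ nor $\omega^i$ has a success run of length $\ell$ or more within the first $j$ trials.
This event belongs to $\F_j$.
Suppose that the opening $j$ is not clean.
Since $i$ is eligible, there is a time $h\in[i+1,j-\ell]$ at which one of the phases is active and which is followed by $S^\ell$.
The phases have not merged at time $h$.

By Lemma \ref{lem:merge}, the expected number of times $h<n$ before merging at which one of the phases is active is at most $C\rho$.
Each is followed by $S^\ell$ with conditional probability $p^\ell$.
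Given $\F_{h+\ell}$, the expected number of openings from time $h+\ell$ on is at most $2\mu m$.
So the expected number of openings which are not clean is at most $C\rho mp^\ell\le C\varepsilon\rho$.
For small $\varepsilon$, the expected number of clean openings is therefore at least $c\rho$.

\textbf{Step 4: the new run.}
Let $G_j$ be the event that $j$ is a clean opening, that the next $\ell+1$ trials are $S^\ell F$, and that no active time of $\theta$ in $[j+\ell+1,n)$ is followed by $S^\ell$.
Note that $j+\ell+1\le n$.
Given $\F_j$, on the event that $j$ is a clean opening, $G_j$ has probability at least
\[
qp^\ell(1-2\mu mp^\ell)\ge qp^\ell/2
\]
for small $\varepsilon$.
The events $G_j$ are disjoint.
Indeed, if $G_j$ occurs, any later opening comes after time $j+\ell$ and is not clean.

On $G_j$ we have $L^i_n\ge\ell$, and we claim that $L_n<\ell$.
Suppose that a run of $\omega$ of length at least $\ell$ begins at trial $h+1$.
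Then $\theta$ is active at the times $h,\dots,h+\ell$.
The case $h+\ell\le j$ is excluded because $j$ is clean.
The case $h\le j<h+\ell$ is excluded because $\theta_j$ is inactive.
The case $j<h\le j+\ell$ is excluded because trial $j+\ell+1$ is a failure.
Larger values of $h$ are excluded by the definition of $G_j$.

Thus an eligible trial $i$ is paradoxical with conditional probability at least $c\rho p^\ell\ge c\varepsilon\rho/m$.
By eq.~\eqref{eq:eligible}, $\E[D_n]\ge c\varepsilon\rho$.
This completes the proof of Theorem \ref{thm:D}. \qed

\subsection{Dependence on the parameters}
\begin{corollary}
For fixed $k$ and $p$ and all sufficiently large $n$,
\begin{equation}
cn^{1/3}\le\max_{g\ge1}\E[D_n]\le Cn^{1/3}\,.
\end{equation}
\end{corollary}
\begin{proof}
For $2\le g\le n/m_0$, apply Theorem \ref{thm:D}.
We have $\min(g,\sqrt{n/g})\le n^{1/3}$, and this order is attained at $g=\lfloor n^{1/3}\rfloor$.
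For $g=1$, Proposition \ref{prop:worst} gives $D_n=0$.
For $g>n/m_0$, every paradoxical success follows an active time, so $\E[D_n]\le\mu\lceil m_0\rceil$ by Lemma \ref{lem:active}.
\end{proof}

\begin{remark}
The successes must be chosen deliberately: spoiling them independently with a common probability only lowers $p$, and $P(L_n\ge\ell)$ is nondecreasing in $p$.
To see this for $\ell\ge k$, describe the counter by a state $x\in\{1-g,\dots,\ell\}$.
A state $x\ge0$ records $x$ current successes, a state $x<0$ records $-x$ trials still to be ignored, and $\ell$ is absorbing.
The state rises by at most $1$ per trial.
Hence the probability $v_j(x)$ of absorption within $j$ trials is nondecreasing in $x$.
A success leads to a state at least as high as a failure does, so induction on $j$ shows that $v_j(x)$ is nondecreasing in $p$.
\end{remark}

\section{Conclusion}\label{sec:conc}
The example of Dilworth and Mane \cite{DM} reflects the typical behavior of the longest run once $g$ and $n/g$ are both large.
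For fixed $k$ and $p$, we determined the largest gain from spoiling $T$ successes, up to a mean error $O(T)$, in the range $1\le T\le\ln\min(g,n/g)$.
We also determined the expected number of paradoxical successes up to constant factors, for $g\ge2$ and $n/g$ large.
Both results rest on the fact that the phase difference of two counters is a martingale.
We have not found the limiting distributions of $L_{n,T}-L_n$ or $D_n$, nor the size of the gain for general $T>\ln\min(g,n/g)$.

\begin{thebibliography}{99}

\bibitem{BK}
N.~Balakrishnan and M.~V.~Koutras, \emph{Runs and Scans with Applications}, Wiley, New York, 2002.

\bibitem{CRL}
Z.~Cheng, S.~Redner and F.~Leyvraz, Coagulation with a steady point monomer source, \emph{Phys. Rev. Lett.} 62 (1989) 2321--2324.

\bibitem{DM}
S.~J.~Dilworth and S.~R.~Mane, Type II success runs of Bernoulli trials separated by a gap, arXiv:2510.22873 (2025).

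\bibitem{ER}
P.~Erd\H{o}s and P.~R\'ev\'esz, On the length of the longest head-run, in: \emph{Topics in Information Theory} (Keszthely, 1975), Colloq. Math. Soc. J\'anos Bolyai 16, North-Holland, 1977, pp.~219--228.

\bibitem{FFS}
I.~Fazekas, B.~Fazekas and M.~O.~Suja, Convergence rate for the longest $T$-contaminated runs of heads. Paper with detailed proofs, arXiv:2302.06657 (2023).

\bibitem{GSW}
L.~Gordon, M.~F.~Schilling and M.~S.~Waterman, An extreme value theory for long head runs, \emph{Probab. Theory Related Fields} 72 (1986) 279--287.

\bibitem{KLY}
T.~Konstantopoulos, Z.~Liu and X.~Yang, Laplace transform asymptotics and large deviation principles for longest success runs in Bernoulli trials, arXiv:1507.02935 (2015).

\bibitem{Krapivsky}
P.~L.~Krapivsky, Aggregation driven by a localized source, arXiv:1503.02749 (2015).

\bibitem{LRV}
J.~C.~Lagarias, E.~Rains and R.~J.~Vanderbei, The Kruskal count, in: \emph{The Mathematics of Preference, Choice and Order}, Springer, 2009, pp.~371--391.

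\bibitem{Li}
S.-Y.~R.~Li, A martingale approach to the study of occurrence of sequence patterns in repeated experiments, \emph{Ann. Probab.} 8 (1980) 1171--1176.

\bibitem{Muselli}
M.~Muselli, Simple expressions for success run distributions in Bernoulli trials, \emph{Statist. Probab. Lett.} 31 (1996) 121--128.

\end{thebibliography}

\end{document}
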